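\documentclass[oneside,reqno]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\bp}{\bar\partial}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\DeclareMathOperator{\Var}{\mathbf{Var}}

\title[The DSFF up to exponentially long times]{The dissipative spectral form factor for complex i.i.d. matrices up to exponentially long times}
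\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $N\times N$ matrices with i.i.d. complex entries whose law is centered, has isotropic covariance, and has finite moments of all orders. The law may be discrete. We prove that the \emph{Dissipative Spectral Form Factor} (DSFF) follows the Ginibre formula of Li, Prosen, and Chan for all times $1\ll|\tau|\le e^{cN}$. This covers the ramp, the crossover at the Heisenberg time, and an exponentially long plateau. The result of Cipolloni and Grometto stops at $N^{2/7}$, before the ramp begins. The proof rests on a comparison theorem of independent interest: up to an error $N^{-D}$, for any $D$, the $r$-point eigenvalue statistics are those of the Ginibre ensemble with a polynomial weight. This holds on the whole spectrum and down to exponentially small scales. We also obtain the fluctuations of the DSFF at subexponential times, and Poisson statistics for the real parts of the eigenvalues in the bulk.
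\end{abstract}

\maketitle

\section{Introduction}

Open quantum systems are described by non-Hermitian operators. According to a conjecture of Grobe, Haake, and Sommers \cite{GHS}, the eigenvalues of a chaotic open system are correlated like those of a Ginibre matrix. To test this on all scales, Li, Prosen, and Chan \cite{LPC} introduced the \emph{Dissipative Spectral Form Factor}. For a random matrix $X$ with eigenvalues $\sigma_1,\dots,\sigma_N$ and a complex time $\tau$, we set
\[
Z(\tau):=\sum_{j=1}^N e^{i\Re(\bar\tau\sigma_j)},\qquad \mathbf{DSFF}(\tau):=\frac{|Z(\tau)|^2}{N^2},\qquad K_N(\tau):=\E[\mathbf{DSFF}(\tau)].
\]
This is the usual spectral form factor of the projection of the spectrum in the direction of $\tau$. For the complex Ginibre ensemble it was found in \cite{LPC} that
\begin{equation}\label{eq:LPC}
K_N(\tau)\approx 4\frac{J_1(|\tau|)^2}{|\tau|^2}+\frac1N\Big(1-e^{-|\tau|^2/4N}\Big),
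\end{equation}
where $J_1$ is the Bessel function. The first term, the \emph{slope}, dominates until the \emph{dip} at $|\tau|\sim N^{2/5}$. Then comes the quadratic \emph{ramp}, which bends at the Heisenberg time $|\tau|\sim\sqrt N$ into the \emph{plateau} $1/N$. The elliptic Ginibre ensemble has been analyzed in \cite{SKSK,ABO}, again through exact formulas.

Cipolloni and Grometto \cite{CG} took up the question whether \eqref{eq:LPC} is universal. Using the central limit theorem of \cite{CLT}, they computed the DSFF of i.i.d. matrices for $|\tau|\ll N^{2/7}$, and they conjectured that their formula holds for $|\tau|\ll\sqrt N$. For a Hermitian counterpart see \cite{SFF}.

The known universality theorems do not give the ramp or the plateau, for two reasons. First, at the Heisenberg time the variance of $Z(\tau)$ has order $N$, while it is a sum over $N^2$ pairs of microscopic boxes. Most of these pairs are far apart, and their covariances must be known with average precision $o(1/N)$. Local universality \cite{TV15,Edge,MO} and the mesoscopic central limit theorem \cite{Meso} are much less precise. The closest work is that of Cipolloni, Erd\H{o}s, and Kolupaiev \cite{Hyp,Per} on the number variance of bulk domains. In \cite{Per} the entries have a density, and the precision for distant pairs is slightly better than $N^{-1/2}$. Second, on the plateau the test function oscillates on scales far below the eigenvalue spacing. For discrete entries it is not clear that the eigenvalues have any regularity there.

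In this paper we prove \eqref{eq:LPC} for $1\ll|\tau|\le e^{cN}$, for all complex i.i.d. matrices considered in \cite{CG} (Theorem~\ref{thm:dsff}). This settles the conjecture of \cite{CG} in the complex case and extends it through the Heisenberg time to exponentially long times. We deduce it from Theorem~\ref{thm:exp}, which expresses every $r$-point statistic with Lipschitz constant at most $e^{cN}$ as a weighted Ginibre expectation, with an error smaller than any prescribed power of $N$. Matrices with real entries are not treated here.

We now describe the proof. We interpolate between $X$ and a Ginibre matrix, and show that the $n$-th derivative along the interpolation gains a factor $N^{-cn}$. There are three ingredients.
\begin{enumerate}
\item[(a)] The correlation functions depend smoothly, in total variation, on any fixed set of matrix entries. To prove this we show that almost invariant subspaces of $X$ are delocalized and have no arithmetic structure.
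\item[(b)] By conjugation invariance, every term of the cumulant expansion gains a power of $N$, except for the term of the fourth cumulant. That term can be replaced by a Casimir operator of $GL_N(\CC)$, which acts on the eigenvalues alone.
\item[(c)] Once the matrix has a small Gaussian component, each power of this operator also gains a power of $N$.
\end{enumerate}
We use neither Dyson Brownian motion nor multi-resolvent local laws.

Several ideas come from earlier work. The counting argument in (a) follows \cite{RV08,TV08}; for single eigenvectors, delocalization and arithmetic structure were studied in \cite{RV15} and \cite{LO}. The cumulant expansion goes back to \cite{KKP}, and our treatment of unbalanced cumulants resembles that of unmatched indices in \cite{CESX}. The Schur decomposition in (c) is also the starting point of \cite{MO}. Extrapolation in the size of the Gaussian component appears in \cite{EPRSY}, and in linear form in \cite{Per}. The weight in Theorem~\ref{thm:exp} is the low-degree likelihood ratio of \cite{KWB}, conditioned on the spectrum.

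\subsection{Notation and Conventions}
The constants $c,C>0$ depend only on the moment bounds in Assumption~\ref{ass} and on parameters that are declared fixed. We write $a\ll b$ if $a/b\to0$ as $N\to\infty$. An event holds \emph{with very high probability} if its complement has probability $O(N^{-D})$ for every fixed $D$. We write $a\prec b$ if $|a|\le N^\xi b$ with very high probability for every fixed $\xi>0$. The operator, Hilbert--Schmidt, and trace norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_1$. For a matrix $W$, $W_b$ is its $b$-th row and $W_I$ consists of the rows indexed by $I$. The Wirtinger derivatives are $\partial$ and $\bp$, and $\partial^\alpha$ is any product of $|\alpha|$ of them. The unit disk is $\mathbf{D}$.

\section{Main Results}

\begin{assumption}\label{ass}
The entries of $\sqrt N X$ are independent copies of a complex random variable $\chi$ with $\E\chi=\E\chi^2=0$ and $\E|\chi|^2=1$. For every $p\in\mathbf N$ we have $\E|\chi|^p\le C_p$, with $C_p$ independent of $N$.
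\end{assumption}

For example, $\chi$ may be uniform on $\{\pm1,\pm i\}$. Put
\[
V(\tau):=N\big(1-e^{-|\tau|^2/4N}\big),\qquad \widehat Z(\tau):=\frac{Z(\tau)-2NJ_1(|\tau|)/|\tau|}{\sqrt{V(\tau)}}.
\]
Note that $V(\tau)$ is comparable to $\min\{|\tau|^2,N\}$.

\begin{theorem}\label{thm:dsff}
Let $X$ satisfy Assumption~\ref{ass}. There is $c>0$ such that for $1\ll|\tau|\le e^{cN}$ we have
\begin{equation}\label{eq:main}
K_N(\tau)=\left[4\frac{J_1(|\tau|)^2}{|\tau|^2}+\frac1N\Big(1-e^{-|\tau|^2/4N}\Big)\right](1+o(1)).
\end{equation}
If $|\tau|\gg1$ and $\log|\tau|\ll N$, then $\widehat Z(\tau)$ converges to a standard complex Gaussian, in distribution and with all moments.
\end{theorem}

In particular, for $|\tau|\gg N^{2/5}$ and $\log|\tau|\ll N$, the ratio $\mathbf{DSFF}(\tau)/K_N(\tau)$ converges to an exponential variable of mean one.

\begin{remark}
Some upper bound on $|\tau|$ is necessary. If $\chi$ takes finitely many values, then $K_N$ is almost periodic, so $\limsup_{|\tau|\to\infty}K_N(\tau)=K_N(0)=1$. Individual samples already recur at exponential times. By Dirichlet's approximation theorem, every matrix has, in every direction, a time $N\le|\tau|\le N7^N$ with $|Z(\tau)|\ge N/2$.
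\end{remark}

To state the comparison theorem, let $\E_0$ be the expectation in the complex Ginibre ensemble. For $f:\CC^r\to\CC$ and integers $a,b\ge0$ define
\[
F_f(X):=\sum_{i_1,\dots,i_r=1}^N f(\sigma_{i_1},\dots,\sigma_{i_r}),\qquad Y_{ab}:=\sum_{j}\sigma_j^a\bar\sigma_j^b-\E_0\sum_j\sigma_j^a\bar\sigma_j^b .
\]

\begin{theorem}\label{thm:exp}
Let $X$ satisfy Assumption~\ref{ass}. There are polynomials $P_1,P_2,\dots$, depending on $N$ and on the law of $\chi$, with the following properties.
\begin{enumerate}
\item[(i)] $P_n$ has degree at most $n$ in the variables $Y_{ab}$, $1\le a+b\le n$. Its coefficients are bounded uniformly in $N$, and $\E_0P_n=0$.
\item[(ii)] For every $r$ there is $c=c(r)>0$, and for every $r$ and $D$ there is $d\in\mathbf N$, such that
\begin{equation}\label{eq:exp}
\E F_f=\E_0\big[(1+P_1+\dots+P_d)F_f\big]+O(N^{-D}),
\end{equation}
uniformly over all $f:\CC^r\to\CC$ with $|f|\le1$ and Lipschitz constant at most $e^{cN}$.
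\end{enumerate}
\end{theorem}

There is no condition on the support of $f$. The $r$ points may lie in the bulk or at the edge, and they may be far apart or exponentially close.

The plateau is the form factor of a Poisson process. The projected spectrum is indeed locally Poisson, although the eigenvalues repel each other in the plane.

\begin{corollary}\label{cor:poisson}
Let $X$ satisfy Assumption~\ref{ass}, and fix $\alpha\in\mathbf R$ and $E\in(-1,1)$. The points $N(\Re(e^{-i\alpha}\sigma_j)-E)$, $1\le j\le N$, converge in distribution to a Poisson process on $\mathbf R$ of intensity $\frac2\pi\sqrt{1-E^2}$.
\end{corollary}

We close this section with the known estimates on i.i.d. matrices that we use.

\begin{fact}\label{fact}
Let $X$ satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] (Moment method.) We have $\|X\|\le3$ with very high probability, and $\E\|X\|^p\le C$ for fixed $p$. For fixed $j,l\ge0$ we have $N^{-1}\Tr X^{*j}X^l-\delta_{jl}\prec N^{-1/2}$.
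\item[(ii)] (\cite[Theorem 7.7]{EY}.) If $x$ is a vector of at most $N$ independent copies of $\chi$, and the matrix $A$ is independent of $x$, then $x^*Ax-\Tr A\prec\|A\|_2$.
\item[(iii)] (Local law \cite{AEK1,AEK2}; take $\eta=1/N$ in \cite[Theorem 3.1]{CLT}.) Uniformly for $z$ in bounded sets, the number of singular values of $X-z$ in $[0,1/N]$ is $\prec1$.
\item[(iv)] (\cite[Theorem 2.2, Corollary 2.4]{CLT}.) For fixed $h\in C_c^\infty(\CC)$, all moments of $\sum_jh(\sigma_j)-\frac N\pi\int_{\mathbf D}h$ are bounded. In the Ginibre ensemble, the joint moments of the centered statistics converge to those of Gaussian variables, with variances at least $\frac1{4\pi}\int_{\mathbf D}|\nabla h|^2$.
\end{enumerate}
\end{fact}

By (i), part (iv) also applies to polynomials $h$, hence to the $Y_{ab}$.

\section{Asymptotics of the DSFF: Proof of Theorem~\ref{thm:dsff}}

In this section we assume Theorem~\ref{thm:exp}. The first lemma removes the weight from \eqref{eq:exp}. Write $F^\phi(X):=F(e^{i\phi}X)$.

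\begin{lemma}\label{lem:transfer}
For $F=F_f$ as in Theorem~\ref{thm:exp} and any fixed $D$,
\[
|\E F-\E_0F|^2\le C\int_0^{2\pi}|\Cov_0(F,F^\phi)|\,d\phi+CN^{-D}.
\]
\end{lemma}

The second lemma contains the Ginibre computations. Let $m(\tau):=\E_0Z(\tau)$. Both lemmas are proved at the end of the section.

\begin{lemma}\label{lem:gin}
Let $|\tau|=|\tau'|\ge1$ and $V=V(\tau)$. Then
\begin{align}
m(\tau)&=2NJ_1(|\tau|)/|\tau|+O(V^{1/4}),\label{eq:mean}\\
\Cov_0(Z(\tau),Z(\tau'))&=\big(1-e^{-\bar\tau\tau'/4N}\big)m(\tau-\tau')+O(V^{1/2}).\label{eq:cov}
\end{align}
Moreover, $|e^{-\bar\tau\tau'/4N}m(\tau-\tau')|\le Ne^{-|\tau|^2/4N}$.
\end{lemma}

Let $\Pi_N$ be the projection in $L^2(\CC)$ onto the span of $z^je^{-N|z|^2/2}$, $0\le j<N$. Let $\Pi_\infty$ be the projection onto the closed span of these functions for all $j\ge0$. The Ginibre eigenvalues form a determinantal process with kernel $\Pi_N$. Hence \cite{Sos} the joint cumulant of $\sum_jf_1(\sigma_j),\dots,\sum_jf_n(\sigma_j)$ is
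\begin{equation}\label{eq:cum}
\sum_{(B_1,\dots,B_l)}\frac{(-1)^{l-1}}{l}\Tr\big[\Pi_Nf_{B_1}\Pi_Nf_{B_2}\cdots\Pi_Nf_{B_l}\big],\qquad f_B:=\prod_{i\in B}f_i .
\end{equation}
The sum runs over the ordered partitions of $\{1,\dots,n\}$, and for $n\ge2$ its coefficients add up to zero.

\begin{proof}[Proof of Theorem~\ref{thm:dsff}]
We first work in the Ginibre ensemble. By \eqref{eq:cov}, $\Var_0Z(\tau)=V(1+o(1))$. Let $\tau'=e^{i\phi}\tau$, with $e^{i\phi}\neq1$ fixed. Then $m(\tau-\tau')=o(N)$ by \eqref{eq:mean}, and we claim that $\Cov_0(Z(\tau),Z(\tau'))=o(V)$. Along a subsequence on which $|\tau|^2/N$ is bounded, this holds because the first factor in \eqref{eq:cov} is $O(V/N)$. If $|\tau|^2/N\to\infty$, it follows from the last bound of Lemma~\ref{lem:gin}.

Next, let each $f_i$ in \eqref{eq:cum} be a plane wave whose frequency has modulus $|\tau|$. Then
\[
\|[\Pi_N,f_i]\|_2^2=2\Var_0Z(\tau)=O(V).
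\]
As in \cite{BD}, we remove the inner projections in \eqref{eq:cum} one at a time. Each removal changes the trace by at most $\|\Pi_Nf_B(1-\Pi_N)\|_2\|(1-\Pi_N)f_{B'}\Pi_N\|_2=O(V)$. The coefficients add up to zero, so all cumulants of order $n\ge2$ are $O(V)$. Since $V\to\infty$, for $\phi\notin\pi\mathbf Z$ the joint moments of $\widehat Z(\tau)$ and $\widehat Z(e^{i\phi}\tau)$ converge to those of two independent standard complex Gaussians.

Now take $F=\widehat Z(\tau)^p\,\overline{\widehat Z(\tau)}{}^{\,q}$. This is $F_f$ with $r=p+q$, $|f|\le C$, and Lipschitz constant at most $C|\tau|$. The covariance $\Cov_0(F,F^\phi)$ is bounded and tends to zero for almost every $\phi$. Lemma~\ref{lem:transfer} gives $\E F-\E_0F\to0$, provided that $|\tau|\le e^{c(r)N}$. This proves the Gaussian limit. To get \eqref{eq:main} we only need the cases $r\le2$, that is, $\E\widehat Z\to0$ and $\E|\widehat Z|^2\to1$.
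\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poisson}]
Fix a real $h\in C_c^1(\mathbf R)$ and a smooth radial cutoff $\omega$ that equals $1$ on $\{|z|\le3\}$. Set
\[
f(z):=\omega(z)\,h\big(N(\Re(e^{-i\alpha}z)-E)\big),\qquad L:=\sum_jf(\sigma_j).
\]
For fixed $\phi\notin\pi\mathbf Z$, the supports of $f$ and $f(e^{i\phi}\cdot)$ lie in two transversal strips of bounded length and of width $O(1/N)$. Let $S$ be their union. Each trace in \eqref{eq:cum} with $l\ge2$ is bounded by a constant times
\[
\|1_S\Pi_N1_S\|_2^2\le\|1_S\Pi_\infty1_S\|_2^2=\frac{N^2}{\pi^2}\iint_{S\times S}e^{-N|z-w|^2}=O(N^{-1/2}).
\]
The trace with $l=1$ is $O(1/N)$ if it involves both strips. Finally, $\Tr\Pi_Nf^n\to\frac2\pi\sqrt{1-E^2}\int h^n$. So in the Ginibre ensemble $L$ and $L^\phi$ converge, with all moments, to independent copies of the linear statistic of $h$ in the Poisson process. Lemma~\ref{lem:transfer}, applied to $F=L^n$, shows that the moments of $L$ have the same limits for $X$. These moments determine the limit law. The cutoff is removed by Fact~\ref{fact}(i).
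\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\widetilde F:=F-\E_0F$. By Theorem~\ref{thm:exp} it suffices to bound $\E_0[M\widetilde F]$ for a fixed monomial $M$ in the $Y_{ab}$. We have $M^\phi=e^{ij\phi}M$ for some integer $j$. The Ginibre ensemble is rotation invariant, so
\[
\E_0[M\widetilde F]=\E_0\Big[M\,\frac1{2\pi}\int_0^{2\pi}e^{ij\phi}\widetilde F^\phi\,d\phi\Big].
\]
Now use the Cauchy--Schwarz inequality and the bound $\E_0|M|^2\le C$ from Fact~\ref{fact}(iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gin}]
The Ginibre density of states is $\frac N\pi\Prob(u\ge|z|^2)$, where $Nu$ is a Gamma variable with parameter $N$. Hence
\[
m(\tau)=N\E h(u),\qquad h(u):=\frac{2\sqrt u}{|\tau|}J_1(|\tau|\sqrt u),\qquad h'(u)=J_0(|\tau|\sqrt u).
\]
For $u\ge1/2$ we have $|h'|\le C|\tau|^{-1/2}$ and $|h''|\le C|\tau|^{1/2}$. Also $\E u=1$, $\Var u=1/N$, and $\Prob(u<1/2)\le e^{-cN}$. Therefore
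\[
|m(\tau)-Nh(1)|\le C\min\{\sqrt N|\tau|^{-1/2},|\tau|^{1/2}\}+Ce^{-cN},
\]
which gives \eqref{eq:mean}.

Let $e_\tau(z):=e^{i\Re(\bar\tau z)}$. On the range of $\Pi_\infty$, multiplication by $\sqrt Nz$ is a creation operator $\mathsf a^*$, with $[\mathsf a,\mathsf a^*]=1$. Put $H_\tau:=(\tau\mathsf a+\bar\tau\mathsf a^*)/(2\sqrt N)$ and $U_\tau:=e^{iH_\tau}$. The Weyl relations give
\[
\Pi_\infty e_\tau\Pi_\infty=e^{-|\tau|^2/8N}U_\tau,\qquad U_\tau U_{\tau'}^*=e^{i\Im(\tau\bar\tau')/4N}U_{\tau-\tau'} .
\]
It follows that $e^{-|\tau|^2/4N}\Tr\Pi_NU_\tau U_{\tau'}^*=e^{-\bar\tau\tau'/4N}m(\tau-\tau')$, which proves the last claim of the lemma. The covariance equals $m(\tau-\tau')-\Tr\Pi_Ne_\tau\Pi_Ne_{-\tau'}$, so the error term in \eqref{eq:cov} is
\[
e^{-|\tau|^2/4N}\Tr\Pi_NU_\tau(\Pi_\infty-\Pi_N)U_{\tau'}^* .
\]
The commutator $[\Pi_N,H_\tau]$ has rank two, with singular values $|\tau|/2$. By Duhamel's formula,
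\[
\|\Pi_NU_\tau(\Pi_\infty-\Pi_N)\|_2^2\le\|[\Pi_N,U_\tau]\|_1\le|\tau|.
\]
So the error is at most $|\tau|e^{-|\tau|^2/4N}\le CV^{1/2}$.
\end{proof}

\section{Expansion around the Ginibre ensemble: Proof of Theorem~\ref{thm:exp}}

Let $G$ be a Ginibre matrix independent of $X$. For $0\le\theta<1$ set
\[
t:=1-\theta^2,\qquad X_\theta:=\theta X+\sqrt t\,G=N^{-1/2}(x_{ab})_{a,b=1}^N,
\]
and let $\E_\theta$ denote the expectation of a function of $X_\theta$. These matrices satisfy Assumption~\ref{ass} uniformly in $\theta$. The entry $x_{ab}$ has a Schwartz density $\mu_\theta$. With a standard complex Gaussian $\gamma$,
\begin{equation}\label{eq:dtheta}
\partial_\theta\int h\mu_\theta=\E\big[(\chi\partial h+\bar\chi\bp h-2\theta\,\partial\bp h)(\theta\chi+\sqrt t\gamma)\big].
\end{equation}
Iterating this and integrating by parts in $\gamma$, we get for fixed $p,n,\alpha$
\begin{equation}\label{eq:mu}
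\int(1+|x|)^p\,|\partial_\theta^n\partial^\alpha\mu_\theta(x)|\,d^2x\le Ct^{-n-|\alpha|/2}.
\end{equation}

We call $f:\CC^r\to\CC$ \emph{admissible} if it is measurable, $|f|\le1$, and it vanishes unless $|z_i|\le5$ for all $i$. By grouping equal indices, $F_f$ is a sum of boundedly many statistics over \emph{distinct} indices, each of order at most $r$ and with an admissible test function.

The proof uses the following three results. The first is ingredient (a). Here $x_{II}:=(x_{ab})_{a,b\in I}$.

\begin{proposition}\label{prop:corner}
Fix $r,k,m$. There is $c_1>0$ such that the following holds for all fixed $\xi,D>0$. If $t\ge e^{-c_1N}$, $|I|\le k$, and $f$ is admissible, then $\E_\theta[F_f\,|\,x_{II}=\delta]=\psi_0(\delta)+\psi_1(\delta)$ for almost every $\delta$, where
\[
|\partial^\alpha\psi_0|\le CN^{r+\xi-|\alpha|/2}\quad(|\alpha|\le m),\qquad|\psi_1(\delta)|\le CN^{-D}+N^r\mathbf 1(\|\delta\|\ge N^{1/4}).
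\]
\end{proposition}

\begin{lemma}\label{lem:smin}
There is $c_1>0$ such that for $t\ge e^{-c_1N}$ there is an event $\Omega$ of very high probability with
$\Prob(\Omega\cap\{s_{\min}(X_\theta-z)\le\varepsilon\})\le CN^3\varepsilon^2$ for all $|z|\le5$ and $\varepsilon>0$.
\end{lemma}

\begin{proposition}\label{prop:der}
There is an absolute constant $c_*>0$ with the following property. Fix $r,n,B$, let $f$ be admissible, and put $g(\theta):=\E_\theta F_f$. Then
\[
|g^{(n)}(\theta)|\le CN^{r+1}\quad\text{if }t\ge N^{-B},\qquad |g^{(n)}(\theta)|\le CN^{2r+1-c_*n}\quad\text{if }t\ge N^{-1/6}.
\]
\end{proposition}

Proposition~\ref{prop:der} is proved in Sections~\ref{sec:graphs}--\ref{sec:casimir}, and the other two results in Sections~\ref{sec:corner}--\ref{sec:subspace}.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Step 1: the polynomials.} Let $\Lambda_n$ be the coefficient of $\theta^n$ in the Taylor series of $\prod_{a,b}(\mu_\theta/\mu_0)(x_{ab})$ at $\theta=0$. We have
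\[
\frac{\mu_\theta(x)}{\mu_0(x)}=\frac1t\,\E\exp\Big(|x|^2-\frac{|x-\theta\chi|^2}{t}\Big).
\]
So $\Lambda_n$ is a polynomial of degree at most $n$ in the entries and their conjugates. Also $\Lambda_0=1$, and for $n\ge1$ we have $\E_0\Lambda_n=0$ and $\E_0|\Lambda_n|^2\le CN^{4n}$. Define
\[
P_n:=\E_0[\Lambda_n\,|\,\sigma_1,\dots,\sigma_N].
\]
In the Schur decomposition of $G$, the eigenvalues are independent of the unitary factor and of the strictly triangular part. Hence $P_n$ is a polynomial of degree at most $n$ in the pairs $(\sigma_j,\bar\sigma_j)$, symmetric in $j$. Such a polynomial is a polynomial of degree at most $n$ in the $Y_{ab}$ with $1\le a+b\le n$.

For admissible $f$ we have $g^{(n)}(0)=n!\,\E_0[P_nF_f]$. The remainder of Taylor's formula at order $d$ is at most $\int_0^\theta|g^{(d+1)}(\vartheta)|(1-\vartheta)^d\,d\vartheta$. We split the integral at $1-\vartheta^2=N^{-1/6}$ and use Proposition~\ref{prop:der}. For every fixed $B$ and $t\ge N^{-B}$, this gives
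\begin{equation}\label{eq:taylor}
\E_\theta F_f=\sum_{n=0}^d\theta^n\,\E_0[P_nF_f]+O\big(N^{2r+1-c_*d}+N^{r+1-d/6}\big).
\end{equation}

\emph{Step 2: the coefficients.} Fix $n$, and let $M$ be a monomial of degree at most $n$ in the variables of $P_n$. Up to a constant factor and a negligible cutoff, $M$ has the form $F_f$ with $r=n$ and $f$ admissible. Apply \eqref{eq:taylor} with $d\ge n$ so large that the error is $O(1)$. By Fact~\ref{fact}(iv), $\E_\theta M$ is bounded at $d+1$ fixed points of $[0,1/2]$. Lagrange interpolation gives $|\E_0[P_nM]|\le C$. By the same fact, the Gram matrix of the monomials $M$ under $\E_0$ converges to the Gram matrix in the Gaussian limit. That matrix is invertible, because every nonconstant real polynomial $h$ has positive limiting variance. So the coefficients of $P_n$ are bounded, which proves (i).

\emph{Step 3: from polynomial to exponential scales.} Let $c_1$ be valid in Lemma~\ref{lem:smin} and in Proposition~\ref{prop:corner} with $k=m=2$. Let $B:=D+r+3$, and define $\theta_1,\theta_2$ by $1-\theta_1^2=t_1:=e^{-c_1N}$ and $1-\theta_2^2=N^{-B}$. The derivative $g'(\theta)$ is a sum of $N^2$ terms, one for each entry $(a,b)$. For each of them we use Proposition~\ref{prop:corner} with $I=\{a,b\}$, applying \eqref{eq:dtheta} to $\psi_0$ and \eqref{eq:mu} to $\psi_1$. For $t\ge t_1$ this gives
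\[
|g'(\theta)|\le CN^{r+3}+CN^{-D-1}/t.
\]
Since $\int_0^{\theta_1}d\theta/t\le CN$, we get $g(\theta_1)-g(\theta_2)=O(N^{-D})$. Together with \eqref{eq:taylor} and (i), this proves \eqref{eq:exp} for $X_{\theta_1}$ in place of $X$, for all admissible $f$.

\emph{Step 4: removing the Gaussian component.} Let $c:=c_1/20$ and let $f$ be as in the theorem. We cut $f$ off smoothly between $|z_i|=3$ and $|z_i|=4$, and mollify it on the scale $e^{-2cN}$. This changes both sides of \eqref{eq:exp} by $O(N^{-D})$. So we may assume that $f$ is admissible, with second derivatives at most $Ce^{4cN}$. Let $\Phi(z):=\log|\det(X-z)|$ and $\Phi_1(z):=\log|\det(X_{\theta_1}-z)|$. We use Girko's formula $\sum_jh(\sigma_j)=\frac1{2\pi}\int\Phi\,\Delta h$ in one variable of $f$ at a time, and obtain
\[
|F_f(X)-F_f(X_{\theta_1})|\le CN^{r-1}e^{4cN}\int_{|z|\le5}|\Phi-\Phi_1|\,d^2z .
\]
We may restrict to the event $\Omega\cap\{\|X\|,\|G\|\le3\}$. There $\|X-X_{\theta_1}\|\le6\sqrt{t_1}$, so $|\Phi-\Phi_1|\le CNt_1^{1/4}$ unless $s_{\min}(X_{\theta_1}-z)\le t_1^{1/4}$. Also $\int_{|z|\le5}(\Phi^2+\Phi_1^2)\le CN^2$. By Lemma~\ref{lem:smin} and the Cauchy--Schwarz inequality, the expectation of the right-hand side on this event is at most $CN^{r+2}e^{4cN}t_1^{1/4}$. This is exponentially small.
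\end{proof}

\section{Derivatives along the interpolation: Proof of Proposition~\ref{prop:der}}\label{sec:graphs}

Throughout this section $F=F_f$ with $f$ admissible, $t\ge N^{-B}$, and $\xi>0$ is arbitrarily small. Let $\partial_{ab}:=\partial/\partial x_{ab}$. For a differential operator $\cQ$ with polynomial coefficients we write
\[
\langle\cQ\rangle:=\E_\theta[\cQ F].
\]
This means the pairing of the tempered distribution $\cQ F$ with the Schwartz density of $X_\theta$. The Casimir operator of ingredient (b) is
\[
\cC:=\frac2{N^2}\sum_{a,b,a',b'}x_{ab}x_{a'b'}\big(\partial_{ab}\partial_{a'b'}+\partial_{a'b}\partial_{ab'}\big).
\]
The following bound is ingredient (c). It is proved in Section~\ref{sec:casimir}.

\begin{proposition}\label{prop:cas}
For fixed $\alpha,j$ and $t\ge N^{-1/6}$ we have $|\langle\partial^\alpha\cC^j\rangle|\le CN^{2r+\xi+|\alpha|/12-j/4}$.
\end{proposition}

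\subsection{Reduction to graphs}
As a formal power series, the cumulant generating function of an entry is
\[
k_\theta(\zeta,\bar\zeta):=\log\E_\theta e^{\zeta x+\bar\zeta\bar x}=\zeta\bar\zeta+\sum_{p+q\ge3}\theta^{p+q}\kappa_{pq}\zeta^p\bar\zeta^q .
\]
For polynomials $h$ this gives the exact identities
\begin{equation}\label{eq:stein0}
\E_\theta[xh]=\E_\theta[(\partial_\zeta k_\theta)(\partial,\bp)h],\qquad\partial_\theta^n\E_\theta h=\E_\theta[B_n(\partial,\bp)h],\qquad B_n:=e^{-k_\theta}\partial_\theta^ne^{k_\theta}.
\end{equation}
For $n\ge1$, every monomial of $B_n$ has degree at least $\max\{3,n\}$. For smooth $h$ we truncate the series at a degree $J\ge2n$, and apply \eqref{eq:stein0} to the Taylor polynomial of $h$ of degree $J$. The errors are controlled by the derivatives of $h$ of order $J+1$. By \eqref{eq:dtheta}, this is uniform in $\theta$.

Let $\cQ$ be a monomial in the entries and the derivatives, and let $I$ contain all its indices. By Proposition~\ref{prop:corner} and \eqref{eq:mu},
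\begin{equation}\label{eq:psi}
\langle\cQ\rangle=\E_\theta[(\cQ\psi_0)(x_{II})]+O(N^{-D}).
\end{equation}
The same holds if the densities of some entries of $x_{II}$ are differentiated in $\theta$. Each derivative of $\psi_0$ gains $N^{-1/2}$, so the truncation errors are $O(N^{-D})$ when $J$ is large. From now on, all identities hold up to such errors, with $D$ as large as we like. A \emph{combination} is a linear combination of boundedly many terms with bounded coefficients. In this sense
\begin{equation}\label{eq:stein}
\langle x_{ab}\cQ\rangle=\langle\bp_{ab}\cQ\rangle+\sum_{p+q\ge3}p\,\theta^{p+q}\kappa_{pq}\langle\partial_{ab}^{p-1}\bp_{ab}^{\,q}\cQ\rangle,
\end{equation}
and similarly for $\bar x_{ab}$.

A \emph{graph} $\Gamma$ is a directed multigraph, with loops allowed, in which each edge is labelled $\partial$ or $\bp$. Given an assignment of indices in $\{1,\dots,N\}$ to the vertices, an edge from $a$ to $b$ stands for $\partial_{ab}$ or $\bp_{ab}$. Let $\partial_\Gamma$ be the product of the edges, summed over all assignments. If $\Gamma$ has $v(\Gamma)$ vertices and $e(\Gamma)$ edges, put $w(\Gamma):=v(\Gamma)-e(\Gamma)/2$. By \eqref{eq:psi},
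\begin{equation}\label{eq:naive}
|\langle\partial_\Gamma\rangle|\le CN^{r+\xi+w(\Gamma)} .
\end{equation}
The basic graphs are the multiple edges $D_{pq}:=\sum_{a,b}\partial_{ab}^p\bp_{ab}^{\,q}$.

To compute $g^{(n)}$, we distribute the $n$ derivatives over the densities of distinct entries and use the second identity in \eqref{eq:stein0}. We then remove the restriction to distinct entries by inclusion--exclusion. We find that $g^{(n)}(\theta)$ is a combination of terms
\begin{equation}\label{eq:terms}
\langle D_{p_1q_1}\cdots D_{p_sq_s}\rangle,\qquad p_i+q_i\ge3,\qquad\sum_i(p_i+q_i)\ge n .
\end{equation}

Two lemmas improve on \eqref{eq:naive}. Define the \emph{charge} of a vertex as its out-degree minus its in-degree, where $\bp$-edges count with a minus sign. Let $\mathrm{ch}(\Gamma)$ be the number of vertices of nonzero charge.

\begin{lemma}\label{lem:charge}
For every fixed graph, $|\langle\partial_\Gamma\rangle|\le CN^{r+\xi+w(\Gamma)-\mathrm{ch}(\Gamma)/2}$.
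\end{lemma}

\begin{lemma}\label{lem:four}
Fix $\Gamma$ and $j\ge0$. Then
\begin{equation}\label{eq:B1}
|\langle\partial_\Gamma\cC^j\rangle|\le CN^{r+\xi+w(\Gamma)}.
\end{equation}
Moreover, $\langle\partial_\Gamma D_{22}\cC^j\rangle-\langle\partial_\Gamma\cC^{j+1}\rangle$ is a combination of terms $N^{-i}\langle\partial_{\Gamma'}\cC^j\rangle$ with $i\ge0$ and $w(\Gamma')-i\le w(\Gamma)-1/2$. Each $\Gamma'$ has at most $v(\Gamma)+5$ vertices, and all but at most two components of $\Gamma$ are components of $\Gamma'$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:der}]
Write a term of \eqref{eq:terms} as $\langle\partial_{\Gamma_0}D_{22}^\nu\rangle$, where $\Gamma_0$ collects the factors other than $D_{22}$ and has $e_0$ edges. For $D_{pq}$ we have $w-\mathrm{ch}/2=2-\frac{p+q}2-\mathbf 1(p\ne q)$. This is $0$ for $D_{22}$, and at most $-(p+q)/6$ for all other factors. By Lemma~\ref{lem:charge},
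\begin{equation}\label{eq:A}
|\langle\partial_{\Gamma_0}D_{22}^\nu\rangle|\le CN^{r+\xi-e_0/6}.
\end{equation}
This proves the first bound.

Now let $t\ge N^{-1/6}$. We apply Lemma~\ref{lem:four} repeatedly, until none of the original factors $D_{22}$ is left untouched. A step either turns one of them into $\cC$, or produces an error term and uses up at most three of them. Consider a final term $N^{-i}\langle\partial_\Gamma\cC^j\rangle$ that arose with $s$ error steps, and put $\bar w:=w(\Gamma)-i$. Since $w(\Gamma_0)\le e_0/6$ and $v(\Gamma_0)\le2e_0/3$, we have
\[
\nu\le j+3s,\qquad \bar w\le\frac{e_0}6-\frac s2,\qquad v(\Gamma)\le\frac{2e_0}3+9s,\qquad e(\Gamma)\le2v(\Gamma)-2\bar w .
\]
By \eqref{eq:B1} the term is $O(N^{r+\xi+\bar w})$. By Proposition~\ref{prop:cas}, summed over the indices, it is also $O(N^{2r+\xi+\bar w+e(\Gamma)-j/4})$. The geometric mean of these two bounds, with weights $0.99$ and $0.01$, has exponent at most
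\[
2r+\xi+0.98\,\bar w+0.02\,v(\Gamma)-\frac j{400}\le2r+\xi+\frac{e_0}5-\frac\nu{400}.
\]
Finally, we take the geometric mean of this bound and \eqref{eq:A}, with weights $1/4$ and $3/4$. The resulting exponent is at most $2r+\xi-(e_0+4\nu)/6400$. Since $e_0+4\nu\ge n$, the second bound holds with $c_*=1/6400$.
\end{proof}

\subsection{Conjugation invariance}
We now prove Lemmas~\ref{lem:charge} and~\ref{lem:four}. The complexified generators of conjugation by unitary matrices are
\[
L_{aa'}:=\sum_c\big(x_{a'c}\partial_{ac}-x_{ca}\partial_{ca'}-\bar x_{ac}\bp_{a'c}+\bar x_{ca'}\bp_{ca}\big).
\]
They annihilate $F$ and commute with $\cC$. So for every monomial $\cR$ in the derivatives,
\begin{equation}\label{eq:ward}
\langle[\cR,L_{aa'}]\,\cC^j\rangle=-\langle L_{aa'}\cR\,\cC^j\rangle .
\end{equation}
We expand the right-hand side by \eqref{eq:stein}. The four Gaussian terms cancel in pairs. Each remaining term has one new summation index $c$ and at least three new derivatives. On the left-hand side,
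\[
[\partial_{il},L_{aa'}]=\delta_{ia'}\partial_{al}-\delta_{la}\partial_{ia'},\qquad[\bp_{il},L_{aa'}]=-\delta_{ia}\bp_{a'l}+\delta_{la'}\bp_{ia}.
\]
Let $\cR$ be the monomial of a graph, let $a,a'$ be the indices of two of its vertices (possibly the same vertex), and sum \eqref{eq:ward} over all indices. Call a term of the commutator \emph{principal} if its Kronecker symbol compares a vertex with itself. Then the sum of the principal terms is a combination of graphs of two kinds:
\begin{enumerate}
\item[(M)] two vertices have been merged, and $w$ has decreased by $1$;
\item[(A)] one vertex and at least three edges have been attached to $a,a'$, and $w$ has decreased by at least $1/2$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Take $j=0$, and let $a=a'$ belong to a charged vertex. The principal terms add up to $\langle\partial_\Gamma\rangle$ times the charge of that vertex. So $\langle\partial_\Gamma\rangle$ is a combination of graphs of kinds (M) and (A). In case (M) the number $\mathrm{ch}$ decreases by at most two, and in case (A) by at most one. Thus $w-\mathrm{ch}/2$ does not increase, while $w$ decreases by at least $1/2$. We repeat this $\mathrm{ch}(\Gamma)$ times, stopping earlier at graphs without charged vertices. All resulting graphs have $w\le w(\Gamma)-\mathrm{ch}(\Gamma)/2$, and \eqref{eq:naive} finishes the proof.
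\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
Let
\[
S:=\sum_{a,b,a',b'}\bp_{ab}\bp_{a'b'}\big(\partial_{ab}\partial_{a'b'}+\partial_{a'b}\partial_{ab'}\big),
\]
which is a sum of two graphs with $w=2$. In $\langle\partial_\Gamma\cC\,\cC^j\rangle$ we move the factors $x_{ab}x_{a'b'}$ of the first $\cC$ to the left and expand them by \eqref{eq:stein}. The leading term is $2N^{-2}\langle\partial_\Gamma S\,\cC^j\rangle$. There are two ways to deviate from it. A higher cumulant adds edges, and lowers $w$ by at least $1/2$. A derivative that hits a factor $x$ fixes both summation indices of that factor and removes two edges, so it lowers $w$ by $1$. At most two components of $\Gamma$ are affected. This proves \eqref{eq:B1}, by \eqref{eq:naive} and induction on $j$. It also shows that $\cC$ can be replaced by $2N^{-2}S$, with errors of the form allowed in the lemma.

It remains to replace $D_{22}$ by $2N^{-2}S$. We use \eqref{eq:ward} twice, each time with $\Gamma$ present as further components. With $L_{aa'}$ and the monomial $\partial_{a'b}\partial_{ab}\bp_{ab}^{\,2}$, the principal terms are
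\[
ND_{22}-2S',\qquad S':=\sum_{a,a',b}\partial_{ab}\bp_{ab}\partial_{a'b}\bp_{a'b}.
\]
With $L_{bb'}$ and the monomial $\partial_{ab}\bp_{ab}\partial_{a'b}\bp_{a'b'}$, they are $NS'-S$. These two monomials have $w=1$ and $w=2$, respectively. Since
\[
D_{22}-2N^{-2}S=N^{-1}(ND_{22}-2S')+2N^{-2}(NS'-S),
\]
the resulting graphs of kinds (M) and (A) have the required form.
\end{proof}

\section{The Casimir operator: Proof of Proposition~\ref{prop:cas}}\label{sec:casimir}

We have $\cC=2N^{-2}(\cC_1^2-\cC_1+\cC_2)$, where
\[
\cC_1:=\sum x_{ab}\partial_{ab},\qquad\cC_2:=\sum x_{ab}x_{a'b'}\partial_{a'b}\partial_{ab'} .
\]
Both operators are invariant under rescaling and under conjugation by $GL_N(\CC)$. We evaluate them at a diagonal matrix with simple spectrum, using second order perturbation theory. This shows that on functions of the eigenvalues they act as
\begin{equation}\label{eq:radial}
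\cC_1=\sum_i\sigma_i\partial_i,\qquad\cC_2=\sum_i\sigma_i^2\partial_i^2+2\sum_{i\ne j}\frac{\sigma_i\sigma_j}{\sigma_i-\sigma_j}\partial_i .
\end{equation}

Let $\mu$ be any complex valued Schwartz function on $\CC^{N\times N}$. By the Schur decomposition, it induces on the randomly ordered eigenvalues the density
\begin{equation}\label{eq:schur}
p^\mu(\sigma)=c_N\prod_{i<j}|\sigma_i-\sigma_j|^2\iint\mu\big(U(\operatorname{diag}\sigma+T)U^*\big)\,dU\,dT,
\end{equation}
where $U$ is unitary and $T$ is strictly upper triangular. The double integral is a Schwartz function of $\sigma$. Let $\rho_r^\mu$ be the $r$-point correlation function of $p^\mu$. For $\ell\le1$ define
\[
\|\rho\|_{(m)}:=\max_{|\alpha|\le m}\ \sup_{z\in\CC^r}(1+|z|)^m\,\ell^{|\alpha|}|\partial^\alpha\rho(z)| .
\]
We denote the transpose of a differential operator by $\top$.

\begin{lemma}\label{lem:hier}
For fixed $r,m$ and every Schwartz function $\mu$,
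\[
\|\rho_r^{\cC_1^\top\mu}\|_{(m)}\le C\ell^{-1}\|\rho_r^\mu\|_{(m+6)},\qquad
\|\rho_r^{\cC_2^\top\mu}\|_{(m)}\le C\ell^{-2}\|\rho_r^\mu\|_{(m+6)}+C\ell^{-1}\|\rho_{r+1}^\mu\|_{(m+6)} .
\]
\end{lemma}

\begin{lemma}\label{lem:init}
Let $A$ be any $N\times N$ matrix, and let $\mu$ be the density of $A+\ell\sqrt N\,G$, where $\ell\le N^{-1/2}$. For fixed $r,m$ we have $\|\rho_r^\mu\|_{(m)}\le C(1+\|A\|)^m(\ell^{-2}\log N)^r$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cas}]
Take $\ell^2:=t/2N$. For $\mu$ as in Lemma~\ref{lem:init}, the two lemmas and induction on $j$ give
\[
\Big|\int F\,(\cC^\top)^j\mu\Big|\le C(1+\|A\|)^C(\ell^{-2}\log N)^r(N^{-2}\ell^{-3}\log N)^j .
\]
Write $X_\theta=A+\ell\sqrt N\,G$ with $A=\theta X+\sqrt{t/2}\,G'$, where $G'$ is another independent Ginibre matrix. Gaussian integration by parts turns $\partial^\alpha$ into $(t/2)^{-|\alpha|/2}$ times a Hermite polynomial in boundedly many entries of $\sqrt NG'$. We average the last bound over $A$ with this weight, using Fact~\ref{fact}(i). Since $t\ge N^{-1/6}$ and $\ell^{-2}\le2N^{7/6}$, the claim follows.
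\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hier}]
We test \eqref{eq:radial} against smooth symmetric functions with compact support away from the diagonals. This gives
\[
p^{\cC_2^\top\mu}=\sum_i\partial_i\Big[\partial_i(\sigma_i^2p^\mu)-2\sum_{j\ne i}\frac{\sigma_i\sigma_j\,p^\mu}{\sigma_i-\sigma_j}\Big]
\]
off the diagonals. By \eqref{eq:schur} each bracket is a Schwartz function, so the identity holds everywhere. When we integrate out all but $r$ variables, the total derivatives drop out:
\[
\rho_r^{\cC_2^\top\mu}=\sum_{i\le r}\partial_i\Big[\partial_i(z_i^2\rho_r^\mu)-2\sum_{j\le r,\,j\ne i}\frac{z_iz_j\,\rho_r^\mu}{z_i-z_j}-2\int\frac{z_iz_{r+1}\,\rho_{r+1}^\mu}{z_i-z_{r+1}}\,d^2z_{r+1}\Big].
\]
In the same way, $\rho_r^{\cC_1^\top\mu}=-\sum_{i\le r}\partial_i(z_i\rho_r^\mu)$.

Each quotient $h=\rho/(z_i-z_j)$ in this formula is smooth. We claim that for $|\alpha|<m$,
\begin{equation}\label{eq:div}
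(1+|z|)^m\ell^{|\alpha|}|\partial^\alpha h(z)|\le\frac{C\|\rho\|_{(m)}}{\ell+|z_i-z_j|}.
\end{equation}
Put $u:=z_i-z_j$. For $|u|\ge\ell$ the claim follows from the Leibniz rule. Let $|u|\le\ell$, and use $u$ as one of the coordinates. Derivatives in the other coordinates commute with division by $u$, so it suffices to consider $n$ derivatives in $u,\bar u$. Let $P$ be the Taylor polynomial of $\rho$ of degree $n$ in $u,\bar u$ at $u=0$. Since $h$ is smooth, $P/u$ is a polynomial of degree less than $n$, and it does not contribute. The $l$-th derivatives of $\rho-P$ are at most $C|u|^{n+1-l}$ times the local supremum of the derivatives of $\rho$ of order $n+1$. The Leibniz rule now gives \eqref{eq:div}.

The lemma follows from \eqref{eq:div}, because $\int|z_i-z|^{-1}(1+|z|)^{-2}d^2z\le C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
By \eqref{eq:schur}, $p^\mu$ is a mixture, with nonnegative weights, of the functions
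\[
q(\sigma)=\prod_{i<j}|\sigma_i-\sigma_j|^2\prod_ie^{-|\sigma_i-a_i|^2/\ell^2},\qquad a_i=(U^*AU)_{ii}.
\]
Fix any $z\in\CC^r$. As a function of $\sigma_1,\dots,\sigma_r$, we can write $q=|\Psi|^2\prod_{i\le r}e^{-|\sigma_i-z_i|^2/\ell^2}$ with $\Psi$ entire. By Cauchy's estimates, $\ell^{2r+|\alpha|}|\partial^\alpha q|$ at $z$ is at most $C$ times the integral of $q$ over the polydisk of radius $\ell$ around $z$. Let $n(\zeta)$ be the number of eigenvalues within distance $\ell$ of $\zeta$. Integrating over the other variables and over the mixture, we obtain
\begin{equation}\label{eq:rho}
\ell^{|\alpha|}|\partial^\alpha\rho_r^\mu(z)|\le C\ell^{-2r}\,\E\prod_{i\le r}n(z_i).
\end{equation}

Now take $r=1$, and suppose that $s$ of the points $\sigma_2,\dots,\sigma_N$ lie within $2\ell$ of $z$. They are zeros of $\Psi$. Jensen's formula on the circles of radii between $4\ell$ and $5\ell$ gives
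\[
q(z,\sigma_2,\dots,\sigma_N)\le C4^{-s}\ell^{-2}\int_{|\zeta-z|\le5\ell}q(\zeta,\sigma_2,\dots,\sigma_N)\,d^2\zeta .
\]
We integrate this over all such configurations. The probability that $\sigma_1$ has $s$ other eigenvalues within $2\ell$ is therefore at most $C4^{-s}$. Hence $\Prob(\sup_\zeta n(\zeta)>s)\le CN4^{-s}$, and $\sup_\zeta n(\zeta)=O(\log N)$ in every $L^p$. Also $n(\zeta)=0$ for $|\zeta|>\|A\|+\|G\|+1$. We insert both facts in \eqref{eq:rho}.
\end{proof}

\begin{remark}
As a consistency check, let $\kappa_4:=\E|\chi|^4-2=4\kappa_{22}$, and apply $\kappa_{22}\cC$ to $\sum_jf(\sigma_j)$ with $f$ smooth. By \eqref{eq:radial} and the circular law, the leading term is $-\frac{\kappa_4}\pi\int_{\mathbf D}f(z)(2|z|^2-1)\,d^2z$. This is the fourth cumulant correction to the mean found in \cite{CLT}.
\end{remark}

\section{Dependence on a corner: Proof of Proposition~\ref{prop:corner}}\label{sec:corner}

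In the last two sections we write $X$ for $X_\theta$. For a set $I$ of $k$ indices we split
\[
X=\begin{pmatrix}N^{-1/2}\delta&N^{-1/2}y\\ B&X'\end{pmatrix},
\]
where the first block corresponds to $I$. Let $p$ be a monic polynomial of degree $d$ whose roots lie in $\{|z|\le5\}$ and are not eigenvalues of $X'$. Consider the space of $\CC^k$-valued polynomials $q(\lambda)=\sum_{j<d}q_j\lambda^j$, which has dimension $K:=kd$. Let $\mathcal T$ be multiplication by $\lambda$ modulo $p$, that is, $\mathcal Tq=\lambda q-p\,q_{d-1}$. Define $v(q)\in\CC^N$ by
\[
v(q)_I:=q_{d-1},\qquad v(q)_{I^c}:=-p(X')^{-1}\sum_{j<d}(X')^jBq_j .
\]
Then $(Xv(q))_{I^c}=v(\mathcal Tq)_{I^c}$. Suppose that $\|v(q)_{I^c}\|$ is a norm on the space of polynomials, and choose an orthonormal basis. Let $W$ and $T$ be the matrices of $v$ and $\mathcal T$ in this basis. They depend only on the rows of $X$ outside $I$. The matrix $W_{I^c}$ is an isometry, $p(T)=0$, and
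\begin{equation}\label{eq:inv}
(XW-WT)_{I^c}=0 .
\end{equation}
So the range of $W$ is invariant under $X$, up to the rows in $I$. The next result is proved in Section~\ref{sec:subspace}.

\begin{proposition}\label{prop:sub}
Fix $k,d,m$. There is $c_1>0$ such that for fixed $\xi>0$ and $t\ge e^{-c_1N}$ there is an event $\Omega_I$ of very high probability, determined by the rows outside $I$, on which the following holds for all $p$ as above.
\begin{enumerate}
\item[(i)] $\|v(q)_{I^c}\|$ is a norm, and $\|W\|+\|T\|\le C$.
\item[(ii)] There is a polynomial $a$ of degree less than $d$, with coefficients at most $N^\xi$, such that $\|W_I(1-Ta(T))\|\le N^{\xi-1/2}$.
\item[(iii)] Given the rows outside $I$, each row of $yW_{I^c}$ has a density $\varpi$ on $\CC^K$ with $|\partial^\beta\varpi(u)|\le C(1+|u|)^{-m}$ for $|\beta|\le m$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:corner}]
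We may assume that $F_f$ is a sum over distinct indices, that $|I|=k$, and that $\xi$ is small. We use Proposition~\ref{prop:sub} with $d=2r$, and with $m$ replaced by a sufficiently large $m'=m'(r,k,m)$. Condition on rows outside $I$ that belong to $\Omega_I$, and on $\delta$. The matrix $X$ has a density. So almost surely its eigenvalues are simple, are not eigenvalues of $X'$, and are the zeros of the determinant of the Schur complement
\[
S(z):=\delta-\sqrt Nz-y(X'-z)^{-1}B .
\]

Fix distinct $z_1,\dots,z_r$, and take $p=\prod_i(\lambda-z_i)^2$. Let $E_i$ and $E_i'$ be the $K\times k$ matrices of the maps $u\mapsto pu/(\lambda-z_i)$ and $u\mapsto pu/(\lambda-z_i)^2$. Together their columns form a basis of $\CC^K$, and
\[
TE_i=z_iE_i,\quad TE_i'=z_iE_i'+E_i,\quad WE_i=\begin{pmatrix}1\\-(X'-z_i)^{-1}B\end{pmatrix},\quad WE_i'=\begin{pmatrix}0\\-(X'-z_i)^{-2}B\end{pmatrix}.
\]
Therefore
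\[
S(z_i)=\cM E_i,\qquad S'(z_i)=\cM E_i',\qquad\cM:=yW_{I^c}+\delta W_I-\sqrt NW_IT .
\]
Let $D_i$ and $D_i'$ be the value and the derivative of $\det S$ at $z_i$, viewed as polynomials in $\cM$. On the open set where all $D_i'\neq0$, the map $\cM\mapsto(D_i)_i$ is a submersion. On this set we define the positive measure
\[
H(d\cM):=\prod_i|D_i'|^2\,\delta_0(D_i)\,d\cM,
\]
where $\delta_0$ is the Dirac mass at $0\in\CC$. By the Kac--Rice (coarea) formula, the conditional $r$-point correlation function is
\begin{equation}\label{eq:KR}
\rho(z\,|\,\delta)=\int\varpi^{\otimes k}\big(\cM-\delta W_I+\sqrt NW_IT\big)\,H(d\cM).
\end{equation}

The matrix $W_I$ need not be small, so we change variables before differentiating in $\delta$. For $\|\delta\|\le N^{1/2-2\xi}$ define the linear map
\[
\cG_\delta\cM:=\cM-N^{-1/2}\delta\,\cM\,a(T),
\]
which is close to the identity. It acts on the pair $(\cM E_i,\cM E_i')$ exactly as left multiplication of $S(z)$ by $1-N^{-1/2}a(z)\delta$ acts on the pair $(S(z_i),S'(z_i))$. So it sends $(D_i,D_i')$ to $(g_iD_i,\,g_iD_i'+g_i'D_i)$, with constants $g_i\ne0$ and $g_i'$. This leaves $|D_i'|^2\delta_0(D_i)$ unchanged. We substitute $\cM=\cG_\delta(\cN-\sqrt NW_IT)$ in \eqref{eq:KR} and obtain
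\[
\rho(z\,|\,\delta)=|\det\cG_\delta|^2\int\varpi^{\otimes k}\big(\cG_\delta\cN-\delta W_I(1-Ta(T))\big)\,H_0(d\cN).
\]
Here $H_0$ is the translate of $H$ by $\sqrt NW_IT$, and it does not depend on $\delta$. By Proposition~\ref{prop:sub}, for $|\alpha|\le m$,
\begin{equation}\label{eq:drho}
|\partial_\delta^\alpha\rho(z\,|\,\delta)|\le CN^{(\xi-1/2)|\alpha|}\int(1+\|\cN\|)^{-2kK-1}H_0(d\cN).
\end{equation}

To integrate this over $z$, we compare with an auxiliary matrix. It has the same rows outside $I$, and has $\delta=0$ and $y=R\,y_0$. Here $y_0$ is standard Gaussian and $R$ is an independent scalar with $\Prob(R>s)=1/s$ for $s\ge1$. Since $W_{I^c}$ is an isometry, the density of $Ry_0W_{I^c}$ is at least $c(1+\|\cN\|)^{-2kK-1}$. By \eqref{eq:KR}, the integral in \eqref{eq:drho} is at most $C$ times the $r$-point intensity of the simple zeros of $\det S$ for the auxiliary matrix. That matrix does not depend on $z$, and it has $N$ eigenvalues. Hence
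\[
\int|f(z)|\,|\partial_\delta^\alpha\rho(z\,|\,\delta)|\,dz\le CN^{r+(\xi-1/2)|\alpha|}.
\]
Let $\psi_0(\delta)$ be $\E[\mathbf 1_{\Omega_I}\int f(z)\rho(z\,|\,\delta)\,dz]$, multiplied by a smooth cutoff on the scale $\|\delta\|\sim N^{1/2-2\xi}$. After renaming $\xi$, it satisfies the required bounds. The bound on $\psi_1$ follows from $|F_f|\le N^r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smin}]
Take $k=d=1$, $p=\lambda-z$, and $\Omega:=\bigcap_a\Omega_{\{a\}}$. If $s_{\min}(X-z)\le\varepsilon$, then some row $a$ of $X-z$ lies within $\sqrt N\varepsilon$ of the span of the other rows. For $I=\{a\}$, the other rows annihilate the vector $W$. Therefore $|yW_{I^c}+(\delta-\sqrt Nz)W_a|\le CN\varepsilon$. By Proposition~\ref{prop:sub}(iii), on $\Omega_{\{a\}}$ this has conditional probability at most $CN^2\varepsilon^2$. We sum over $a$.
\end{proof}

\section{Almost invariant subspaces: Proof of Proposition~\ref{prop:sub}}\label{sec:subspace}

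The following two lemmas concern all solutions $W\in\CC^{N\times K}$, $T\in\CC^{K\times K}$ of \eqref{eq:inv} simultaneously. In both, $k$, $K$, and $C_0$ are fixed. Their conclusions depend only on the rows of $X$ outside $I$.

\begin{lemma}\label{lem:deloc}
Fix $\epsilon,\xi>0$. With very high probability, every solution of \eqref{eq:inv} has the following properties.
\begin{enumerate}
\item[(i)] If $\|T\|\le C_0$, then $\|W_bT\|\le N^{\xi-1/2}\|W\|$ for all $b\notin I$.
\item[(ii)] If $\|T\|\le N^{-\epsilon}$, then $\|W_b\|\le N^{\xi-1/2}\|W\|$ for all $b$.
\end{enumerate}
\end{lemma}

Let $\varphi(\zeta):=\E_\theta e^{i\Re(\zeta x_{11})}$ be the characteristic function of an entry.

\begin{lemma}\label{lem:lcd}
Fix $m>4K$. There is $c_1>0$ such that the following holds with very high probability. Suppose that $(W,T)$ solves \eqref{eq:inv}, $\|W\|,\|T\|\le C_0$, $W_{I^c}$ is an isometry, and $\|W_b\|\le N^{-1/3}$ for all $b\notin I$. Then
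\[
\prod_{b\notin I}|\varphi(W_bu)|\le C(1+|u|)^{-m}\qquad\text{for all }u\in\CC^K\text{ with }|u|\le e^{c_1N}.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
(i) Let $B^a$, $a\in I$, be the columns of $B$. By Fact~\ref{fact}(i) and (ii), the Gram matrix of the vectors $(X')^jB^a$, $j<d$, is $1+o(1)$ with very high probability. We may also assume that the rows outside $I$ form a matrix of norm at most $3$. Then
\[
|q|\le2\Big\|\sum_j(X')^jBq_j\Big\|\le2\|p(X')\|\,\|v(q)_{I^c}\|\le C\|v(q)_{I^c}\| .
\]
So we have a norm, and $\|W\|\le C$. By \eqref{eq:inv}, $\|T\|=\|(XW)_{I^c}\|\le C$.

(ii) Let $\varrho:=N^{-2\epsilon}$, with $\epsilon>0$ small. Factor $p=p_0p_1$, where $p_0$ is monic of degree $d_0$ and collects the roots of modulus at most $\varrho$. Define $a$ by
\[
1-\lambda a(\lambda)=p_1(\lambda)/p_1(0).
\]
Its coefficients are $O(\varrho^{-d})$. The matrix $U:=W(1-Ta(T))$ satisfies $Up_0(T)=0$. If $d_0=0$, then $U=0$. Otherwise consider the $N\times Kd_0$ matrix
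\[
\widetilde U:=\big(U,\ UT/\varrho,\ \dots,\ U(T/\varrho)^{d_0-1}\big).
\]
It solves \eqref{eq:inv} with $T$ replaced by $\varrho$ times the block companion matrix of $\varrho^{-d_0}p_0(\varrho\lambda)$. This new matrix has norm at most $C\varrho\le N^{-\epsilon}$, and $\|\widetilde U\|\le C\varrho^{-2d}$. By Lemma~\ref{lem:deloc}(ii), $\|U_b\|\le C\varrho^{-2d}N^{\epsilon-1/2}$ for all $b$. This proves (ii) if $\epsilon$ is small enough.

(iii) We have $W=U+WTa(T)$. So the last bound and Lemma~\ref{lem:deloc}(i) give $\|W_b\|\le N^{-1/3}$ for $b\notin I$. The Fourier transform of $\varpi$ is $\widehat\varpi(u)=\prod_{b\notin I}\varphi(W_bu)$. Lemma~\ref{lem:lcd}, with a large fixed exponent $m'$, gives $|\widehat\varpi(u)|\le C(1+|u|)^{-m'}$ for $|u|\le e^{c_1N}$. For larger $|u|$, the Gaussian component gives $|\widehat\varpi(u)|\le e^{-t|u|^2/4}\le e^{-|u|/4}$. All moments of $\varpi$ are bounded, so all derivatives of $\widehat\varpi$ are bounded. By interpolation on unit balls, each fixed derivative of $\widehat\varpi$ is $O((1+|u|)^{-m'/2})$. Fourier inversion proves (iii).
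\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deloc}]
First fix $T$ with $\|T\|\le C_0$. The operator $\cS:W\mapsto XW-WT$ is an $N\times N$ block matrix, with $K\times K$ blocks $X_{ab}-\delta_{ab}T^{\top}$. Let $\cS^{J,J'}$ be obtained from $\cS$ by deleting the block rows in $J$ and the block columns in $J'$. With $\eta:=N^{-K-1}$, put
\[
R^{J,J'}:=\eta^2\big((\cS^{J,J'})^*\cS^{J,J'}+\eta^2\big)^{-1},\qquad H^{J,J'}:=\big(\cS^{J,J'}(\cS^{J,J'})^*+\eta^2\big)^{-1}.
\]
These matrices are Lipschitz in $T$ with constant $N^C$. So the estimates on them below hold for all $T$ simultaneously, by a union bound over a net.

After triangularizing $T$, the operator $\cS$ is block triangular. Its $K$ diagonal blocks have the form $X-z$, and its other blocks are bounded. By Fact~\ref{fact}(iii), a perturbation of rank $\prec1$ makes all diagonal blocks invertible, with inverses of norm at most $N$. So the number of singular values of $\cS$ below $cN^{-K}$ is $\prec1$. By interlacing,
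\begin{equation}\label{eq:trR}
\Tr R^{J,J'}\prec1+|J|+|J'| .
\end{equation}

If $J\supset I$, then $R^{J,\emptyset}$ dominates the orthogonal projection onto the solutions of \eqref{eq:inv}. For $b\notin I$ we have $W_bT=X_bW$, and $R^{I\cup\{b\},\emptyset}$ is independent of the row $X_b$. So Fact~\ref{fact}(ii) and \eqref{eq:trR} give (i).

For (ii) it suffices to show that $\|R^{I,\emptyset}_{bb}\|\prec1/N$. Let $l:=2\lceil N^{\beta}\rceil$, with $0<\beta<\epsilon/2$ arbitrarily small. Call $\gamma$ \emph{valid} if $\|R^{J,J'}_{bb}\|\prec\gamma$ uniformly in $|J|,|J'|\le Cl$ and $b\notin J'$, for every fixed $C$. The value $\gamma=1$ is valid. We claim that if $\gamma$ is valid, then so is
\[
\gamma':=l^2/N+lN^{-2\epsilon}\gamma .
\]
After boundedly many iterations this shows that $l^2/N$ is valid, which proves (ii).

To prove the claim, let $H:=H^{J,J'\cup\{b\}}$, and let $\mathsf c$ be the block column $b$ of $\cS^{J,J'}$. For a set $A$ of $l$ indices outside $J$, let $\mathsf r$ consist of the corresponding block rows of $\cS^{J,J'\cup\{b\}}$. Schur's complement formula gives
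\begin{equation}\label{eq:schur2}
(R^{J,J'}_{bb})^{-1}=1+\mathsf c^*H\mathsf c,\qquad(H_{AA})^{-1}=\eta^2+\mathsf r\,R^{J\cup A,J'\cup\{b\}}\,\mathsf r^* .
\end{equation}
We bound the second matrix by its trace. Each block row contributes $\prec l/N$ through its $X$-part, by Fact~\ref{fact}(ii) and \eqref{eq:trR}. It contributes $\prec N^{-2\epsilon}\gamma$ through its $T$-part. Hence, for any fixed $\xi'>0$, we have $H_{AA}\ge N^{-\xi'}/\gamma'$ with very high probability. We use this for at least $N/2l$ disjoint sets $A$.

Fix a unit vector $\omega\in\CC^K$. Let $M$ be the map $u\mapsto H^{1/2}(u\otimes\omega)$, with singular values $s_1\ge s_2\ge\cdots$. Write $M^*M=H_1+H_2$, where $H_1$ carries the $l/2$ largest eigenvalues. The kernel of $(H_1)_{AA}$ has dimension at least $l/2$, and on it $(H_2)_{AA}\ge N^{-\xi'}/\gamma'$. Summing over the sets $A$, we get
\[
\sum_{i>l/2}s_i^2=\Tr H_2\ge\frac{N^{1-\xi'}}{4\gamma'} .
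\]
We have $H^{1/2}\mathsf c\,\omega=MX^b-u_0$. Here $X^b$ is the column $b$ of $X$ without the rows in $J$, and it is independent of $M$ and $u_0$. Apply to this vector a contraction that lowers each $s_i$ to $\min\{s_i,s_{l/2}\}$, and then the projection orthogonal to the image of $u_0$. We obtain $\omega^*\mathsf c^*H\mathsf c\,\omega\ge\|M'X^b\|^2$, where $M'$ is independent of $X^b$ and
\[
\|M'\|_2^2\ge cN^{1-\xi'}/\gamma',\qquad\|M'\|^2\le C\|M'\|_2^2/l .
\]
By Fact~\ref{fact}(ii), $\|M'X^b\|^2\ge\|M'\|_2^2/2N$ with very high probability. A union bound over a fine net of vectors $\omega$ gives $\mathsf c^*H\mathsf c\ge cN^{-\xi'}/\gamma'$. By \eqref{eq:schur2}, $\gamma'$ is valid.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lcd}]
Let $x,x'$ be independent entries, and put
\[
\sd(\zeta)^2:=1-|\varphi(\zeta)|^2=\tfrac12\E\big|1-e^{i\Re(\zeta(x-x'))}\big|^2 .
\]
The function $\sd$ is even and subadditive, $\sd(\zeta)\le|\zeta|$, and $|\varphi|\le e^{-\sd^2/2}$. By Assumption~\ref{ass} there is $c_0>0$ such that $\sd(\zeta)\ge|\zeta|/2$ for $|\zeta|\le c_0$. For $v\in\CC^N$ put $\sd(v)^2:=\sum_{b\notin I}\sd(v_b)^2$. Choose a constant $L_0\ge1$ such that $s^2/4>2m\log s$ for $s\ge L_0$. It suffices to show that
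\begin{equation}\label{eq:goal}
\sd(Wu)^2>2m\log|u|\qquad\text{for }L_0\le|u|\le e^{c_1N}.
\end{equation}
This holds for $|u|\le c_0N^{1/3}$, because there $\sd(Wu)\ge|u|/2$.

Suppose that \eqref{eq:goal} fails, and take a violating $u$ of minimal length. After a unitary change of basis in $\CC^K$, we may assume that $u=|u|e_1$. Put
\[
L:=\lfloor|u|\rfloor,\qquad\alpha:=\sqrt{2m\log L},\qquad\varepsilon:=\alpha/L,\qquad n:=N-k .
\]
Then $\sd(LWe_1)\le2\alpha$. We bound the probability of this for each integer $L\in[c_0N^{1/3}-1,e^{c_1N}]$, on the event $\|X\|\le3$. The constants below do not depend on $c_1\le1$.

\emph{A net.} Tile $\CC$ by closed squares of diameter $c_0$, and let $\Sigma$ contain one minimizer of $\sd$ in each square. If $\zeta'\in\Sigma$ is the point chosen in a square containing $\zeta$, then $|\zeta-\zeta'|\le2\sd(\zeta-\zeta')\le4\sd(\zeta)$. So $W_{I^c}e_1$ lies within $8\varepsilon$ of $L^{-1}\Sigma^n$. By comparing volumes, $\Sigma^n$ has at most $C^N(1+L/\sqrt N)^{2n}$ points in the ball of radius $2L$. For the other columns of $W_{I^c}$, for $W_I$, and for $T$, we use ordinary $\varepsilon$-nets. So $(W,T)$ lies within $C\varepsilon$ of a pair $(W',T')$ from a deterministic set of cardinality at most
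\begin{equation}\label{eq:count}
C^N(1+L/\sqrt N)^{2n}\,\varepsilon^{-2(K-1)n-2Kk-2K^2}.
\end{equation}

\emph{Small ball probabilities.} By the minimality of $|u|$, \eqref{eq:goal} holds for all $u'$ with $L_0\le|u'|\le1/\varepsilon$. For these $u'$ we have $\|(W-W')u'\|\le C$, and so
\[
\prod_{b\notin I}|\varphi(W_b'u')|\le C(1+|u'|)^{-m/2}\qquad\text{for }|u'|\le1/\varepsilon.
\]
We keep only the net points with this property. The right-hand side is integrable over $\CC^K$, because $m>4K$. By Esseen's inequality, for a row $x_a$ of $\sqrt NX$ and any $\zeta\in\CC^K$,
\[
\Prob(|x_aW'-\zeta|\le\varepsilon)\le C\varepsilon^{2K},\qquad\text{and hence}\qquad\E\,e^{-|x_aW'-\zeta|^2/\varepsilon^2}\le C\varepsilon^{2K}.
\]
On the other hand, \eqref{eq:inv} and $\|X\|\le3$ imply
\[
\sum_{a\notin I}|x_aW'-\sqrt NW_a'T'|^2\le CN\varepsilon^2 .
\]
By independence of the rows and Markov's inequality, this has probability at most $C^N\varepsilon^{2Kn}$.

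\emph{The union bound.} We multiply by \eqref{eq:count} and use $\varepsilon^{-1}\le e^N$. For a given $L$, the probability is at most
\[
C^N\Big(\frac\alpha L+\frac\alpha{\sqrt N}\Big)^{2n}\le C^N\big(o(1)+\sqrt{2mc_1}\big)^{2n}.
\]
If $c_1$ is small enough, this is at most $e^{-2N}$. Summing over $L$ completes the proof.
\end{proof}

\end{document}
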